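# Queue-Scheduled Federated Learning Beyond Smooth Losses: A Power-Mean Law for Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence bound of Li et al. for blockchain-aided wireless federated learning (FL) requires smooth losses and has an error floor under partial participation. We keep their scheduler, change the learning rule, and prove a floor-free bound for every concave modulus of continuity of the local gradients. Suppose client $i$ has weight $p_i$ and is scheduled at least once in every $\tau_i$ rounds. If the gradients are $\nu$-Hölder with constant $L$, where $0\le\nu\le1$, a $(\delta,\epsilon)$-Goldstein stationary point is found after an initial sweep of the clients and
$$O\bigg(\Big(\sum_i p_i\tau_i^r\Big)^{1/r}\frac{\Delta}{\delta\epsilon}\Big(\frac{L\delta^\nu}{\epsilon}\Big)^{1/r}\bigg),\qquad r=\frac{1+3\nu}{2},$$
further rounds, where $\Delta$ is the initial loss gap. For small $\epsilon$, a lower bound for zero-respecting protocols with unlimited local computation matches this up to a factor polylogarithmic in $\tau_{\max}/\tau_{\min}$. For smooth losses and exact gradients, the mean squared gradient norm decays as $O(1/T)$.

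**Index Terms**—Federated learning, client scheduling, Lyapunov optimization, nonsmooth optimization, round complexity.

## I. Introduction

Federated learning lets wireless devices train a common model while their data stay local. A blockchain can take over the role of the server by recording every upload and every global model. Since energy and bandwidth are scarce, only some clients train in each round. A convergence theorem should tell the designer what each client's absence costs.

Li et al. [1] schedule clients through virtual queues with target participation rates $\beta_i$. Their main result [1, Lemma 1] concerns an $L$-smooth global loss $F$ and stochastic gradients with second moment at most $G^2$. With $U$ clients, $H$ local steps and learning rate $\eta$, it bounds the average of $\mathbb E\|\nabla F\|^2$ over $T$ rounds by
$$\frac{2\Delta}{\eta HT}+2\eta LHG^2\sum_i\beta_ip_i\sum_i(1-\beta_i)p_i+\eta(\eta H+1)ULHG^2\sum_i\beta_i^2p_i^2+UG^2\sum_i(1-\beta_i)^2p_i^2.\tag{1}$$

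The last term depends on neither $T$ nor $\eta$. Even when all $\beta_i=1$, the first and third terms sum to at least $2G\sqrt{2L\Delta/T}$. The proof also uses smoothness of every local loss, which fails for ReLU networks.

In this paper, we determine how the cost of partial participation depends on the regularity of the losses. Write $\tau_{[r]}=(\sum_ip_i\tau_i^r)^{1/r}$ for the power mean of the participation gaps. The contributions are the following.

- We give a learning rule whose iterates are the same for all schedules with given gap bounds, including schedules that react to the model. We derive such gap bounds for the scheduler of [1].
- We prove one convergence theorem for all concave gradient moduli, radii and gap profiles. It gives a floor-free replacement for (1) under the assumptions on the losses as stated in [1]. For smooth local losses its optimization term is $\tau_{[1]}L\Delta/T$, with no bound on the gradients.
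- For Goldstein stationarity with $\nu$-Hölder gradients, we show that participation enters through $\tau_{[(1+3\nu)/2]}$. The order of the mean rises from $1/2$ for Lipschitz losses to $2$ for smooth ones.
- We prove a nearly matching lower bound for every modulus, using a single family of instances.

## II. Related Work

### A. Federated Learning with Partial Participation

Virtual-queue scheduling comes from Lyapunov optimization [2]. Wang and Ji [3] analyzed federated averaging under general participation. The works in [4], [5] remove participation bias by reusing past updates. The closest smooth result is FedSUM [6], whose bound for equal weights is
$$O\bigg(\frac{\tau_{\max}(L\Delta+F_0)}{T}+\sigma\sqrt{\frac{(1+\tau_{\rm avg})L\Delta}{UHT}}\bigg).\tag{2}$$
Here $\sigma^2$ is the gradient variance, $F_0$ is the initial mean squared local gradient, and $\tau_{\rm avg}$ is the time average of the largest staleness. Both delay parameters are set by the slowest client.

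### B. Optimization Beyond Smooth Losses

Zhang et al. [7] gave finite-time guarantees for Goldstein stationarity [8]. Cutkosky et al. [9] obtained the rate $\delta^{-1}\epsilon^{-3}$ for Lipschitz losses, and faster rates for smoother losses through optimistic online learning. Kornowski [10] proved that $\delta^{-1}\epsilon^{-3}$ is tight for zero-respecting methods on one machine, even with exact gradients.

The decentralized methods of [11]–[13] attain this order, but they use all clients or sample clients themselves. Running them on an imposed schedule by waiting for every client costs a factor $\tau_{\max}$. We reduce this factor to $\tau_{[1/2]}$.

Several of our ingredients are borrowed. Gradients at random points of the path are used in [7], [9]. Optimism compensates for delay in [14], and gradients at extrapolated models appear in [15]. Our damping is related to aggregated momentum [16] and to passivity arguments for delayed control [17]. The exponent $2/(1+3\nu)$ is classical in convex optimization [18]. The lower bound uses zero-chains [19] with links divided between clients [20]. To our knowledge, the resulting joint dependence on the modulus and the gaps is new.

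## III. System Model and Problem Formulation

### A. Federated Learning

Client $i$ holds a fraction $p_i$ of the data and has loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_{i=1}^Up_iF_i$. A scheduled client reads the past global models from the ledger, computes at most $H\ge2$ stochastic gradients, and uploads its result. The block of round $t$ sets $w(t+1)=w(t)+v(t)$.

We interpolate $w$ linearly between integer times, so $v$ is piecewise constant. For $t<0$ we put $w(t)=w(0)$.

### B. Scheduling Model

Let $\Gamma_i(t)\in\{0,1\}$ indicate that client $i$ is scheduled in round $t$.

*Definition 1:* A schedule has gap bounds $(\tau_i)$ if client $i$ is scheduled at least once in any $\tau_i$ consecutive rounds.

We round each $\tau_i$ up to a power of two, which at most doubles it.

The scheduler of [1] keeps queues $Z_i(t+1)=\max\{Z_i(t)+\beta_i-\Gamma_i(t),0\}$. It minimizes $\sum_iZ_i(t)(\beta_i-\Gamma_i(t))+V\cdot\text{delay}$ over candidate sets that include the set of all clients. The proof in [1] instead treats participation as random with rates $\beta_i$. The next statement covers both descriptions.

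*Proposition 1:*

(a) If the delay of the full client set never exceeds $d_{\max}$, the queue scheduler has gap bounds $\lfloor Vd_{\max}/\beta_i\rfloor+2$.

(b) Suppose $\Pr(\Gamma_i(t)=1\mid\text{past})\ge\beta_i$ and $\tau_i\ge\ln(eU)/\beta_i$. Then Algorithm 1 below can be executed exactly by pausing for late clients. This at most doubles the expected number of rounds.

*Proof.* See Appendix C.

### C. Problem Formulation

*Definition 2:* Let $\|\nabla F(w)\|_\delta$ be the distance from $0$ to the closed convex hull of $\{\nabla F(y):\|y-w\|\le\delta\}$. The point $w$ is $(\delta,\epsilon)$-stationary if $\|\nabla F(w)\|_\delta\le\epsilon$.

We seek such a point in as few rounds as possible, for every schedule with the given gap bounds. If $F$ is $L$-smooth, then
$$\|\nabla F(w)\|\le\|\nabla F(w)\|_\delta+L\delta,\tag{3}$$
which connects this criterion to the one in (1).

## IV. Proposed Solution

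Each client predicts its gradients for the rounds ahead and later reports the error of that prediction. The global update damps changes of velocity on the client's own time scale, which keeps the predictions accurate.

The parameters are a window length $M$ (a power of two), an upload size $1\le J\le H-1$, and coefficients $\mu>0$ and $\Lambda_a\ge0$. Let $\mathsf g_i(x)$ denote an average of $B=\lfloor H/(J+1)\rfloor$ fresh stochastic gradients of $F_i$ at $x$.

Clients with the same gap bound form a class $\mathcal C_a$, with gap $\tau_a$ and total weight $q_a$. The number of classes is $A\le1+\log_2(\tau_{\max}/\tau_{\min})$. A class is *fast* if $\tau_a\le M$ and *slow* otherwise. For a class with gap $\tau$, define the frames, their starting models and their displacements by
$$I_k=[k\tau,(k+1)\tau),\qquad W_k=w(k\tau),\qquad d_k=W_{k+1}-W_k.$$
At its first participation in $I_{k-1}$, where $k\ge0$, client $i$ prepares a function $f_i$ on $I_k$.

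**(1) Prediction.** A fast client divides $I_k$ into $J$ equal intervals, numbered $j=0,\dots,J-1$. On interval $j$ it sets
$$\hat g_i(t)=\mathsf g_i\big(W_{k-1}+(1+j/J)d_{k-2}\big).\tag{4}$$

**(2) Correction.** A time $t^*$ is drawn uniformly from $I_{k-2}$, once for the whole class. The fast client sets
$$c_{i,k-2}=\mathsf g_i(w(t^*))-\hat g_i(t^*),\qquad f_i(t)=\hat g_i(t)+c_{i,k-2}\quad(t\in I_k),\tag{5}$$
where corrections with negative index are zero. A slow client simply takes $f_i=\mathsf g_i(W_{k-1})$ on $I_k$.

**(3) Aggregation.** Let $f_a=\sum_{i\in\mathcal C_a}p_if_i$, and let $d_a(t)=d_{k-1}$ when $t$ lies in frame $k$ of class $a$. The step $v(t)$ is the solution of the linear equation
$$\mu v(t)+\sum_a\Big[\int_t^{t+1}f_a(s)\,ds+\Lambda_a\big(\tau_av(t)-d_a(t)\big)\Big]=0.\tag{6}$$

**Algorithm 1.** For $t=-\tau_{\max},\dots,T-1$:

1. The scheduler selects clients.
2. Each selected client that has not yet uploaded for its next frame $k\ge0$ uploads $f_i$ for that frame.
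3. If $t\ge0$, the block records $w(t+1)=w(t)+v(t)$, with $v(t)$ from (6).

Output $w(t)$ for $t$ uniform in $\{0,\dots,T-1\}$.

Independent random seeds are attached to the frames in advance. An upload therefore does not depend on the round of the frame in which it is made, and the iterates do not depend on the schedule.

## V. Convergence and Complexity Analysis

### A. Convergence Analysis

*Assumption 1:* Each $F_i$ is differentiable, and $\|\nabla F_i(x)-\nabla F_i(y)\|\le\omega_i(\|x-y\|)$ for a concave nondecreasing function $\omega_i\ge0$.

*Assumption 2:* Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.

*Assumption 3:* $F(w(0))-\inf F\le\Delta$, where $\Delta>0$.

The second-moment bound of [1] alone gives Assumptions 1 and 2 with $\omega_i\equiv2G$ and $\sigma=G$. Nondifferentiable Lipschitz losses reduce to this case by averaging over an arbitrarily small ball [9, Proposition 2].

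Fix $\delta,\epsilon>0$. For each class put
$$u_a=\frac{\tau_a}{M},\qquad\omega_a=\sum_{i\in\mathcal C_a}p_i\omega_i,\qquad\sigma_a^2=\frac{\sigma^2}{B}\sum_{i\in\mathcal C_a}p_i^2,$$
and define its error level by
$$e_a=\begin{cases}\sqrt{u_a}\,\big[\omega_a\big(\delta u_a^{3/2}+\delta u_a/J\big)+\sigma_a\big],&u_a\le1,\\ \omega_a(\delta u_a)+\sigma_a,&u_a>1.\end{cases}\tag{7}$$
Choose $\mu=\epsilon M/\delta$. Take $\Lambda_a=34e_a/(\delta u_a^2)$ for fast classes and $\Lambda_a=0$ for slow ones.

Continuing the recursion beyond $T$ where necessary, let
$$\bar g(t)=\frac1M\int_t^{t+M}\nabla F(w(s))\,ds,\qquad\delta(t)=\int_t^{t+M}\|v(s)\|\,ds.$$
By Definition 2, $\|\nabla F(w(t))\|_{\delta(t)}\le\|\bar g(t)\|$.

***Theorem 1:*** Under Assumptions 1–3, suppose that
$$\sum_ae_a\le\frac{\epsilon}{100},\qquad T\ge M\max\Big\{1,\frac{\Delta}{\delta\epsilon}\Big\}.\tag{8}$$
Then, for every schedule with gap bounds $(\tau_i)$,
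$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\bar g(t)\|^2\le100\epsilon^2,\qquad\frac1T\sum_{t=0}^{T-1}\mathbb E\,\delta(t)^2\le4\delta^2.\tag{9}$$
In particular, the output is $(6\delta,30\epsilon)$-stationary with probability at least $3/4$.

*Proof.* See Appendix A.

We first specialize to the criterion of [1].

*Corollary 1:* Let $F$ be $L$-smooth and $J=1$. With suitable parameters, $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w(t))\|^2$ has the following bounds.

(a) If the stochastic gradients have second moment at most $G^2$, it is
$$O\Big(G\sqrt{\tau_{[1/2]}L\Delta/T}+\big(L\Delta+\tau_{[1/2]}G^2\big)/T\Big).$$

(b) If every $F_i$ is $L$-smooth and $T\ge800\tau_{[1]}$, then with $S=\sum_a\sigma_a\sqrt{\tau_a}$ it is
$$O\Big(\tau_{[1]}L\Delta/T+S\sqrt{L\Delta/T}+S^2/T\Big).$$

*Proof.* Take $\delta=\epsilon/L$. By (3) and (9), the quantity is at most $144\epsilon^2$.

In case (a), $\sum_ae_a\le3G\sqrt{\tau_{[1/2]}/M}$. So (8) holds for $M\le T$ with $\epsilon^2=\max\{ML\Delta/T,\ 300^2G^2\tau_{[1/2]}/M\}$.

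In case (b), $\sum_ae_a\le2\epsilon\tau_{[1]}/M+S/\sqrt M$. So (8) holds for $400\tau_{[1]}\le M\le T$ with $\epsilon^2=\max\{ML\Delta/T,\ 200^2S^2/M\}$.

Minimizing over the admissible powers of two gives both bounds. ∎

Part (a) needs no local smoothness. Part (b) replaces $\tau_{\max}$ in the first term of (2) by the mean gap, after a one-time wait of $\tau_{\max}$ rounds. For equal weights, $S\le\sigma\sqrt{6\tau_{\max}/(UH)}$, so the linear speedup in $U$ and $H$ is retained.

*Corollary 2:* Let $\omega_i(z)=Lz^\nu$ with $0\le\nu\le1$, and let $\sigma=0$. Put $r=(1+3\nu)/2$ and assume $\epsilon\le\min\{L\delta^\nu,\Delta/\delta\}$. With a suitable $M$ and $H>J=\lceil\sqrt M\rceil$, the output is $(\delta,\epsilon)$-stationary with probability at least $3/4$ after
$$\tau_{\max}+O\bigg(\tau_{[r]}\frac{\Delta}{\delta\epsilon}\Big(\frac{L\delta^\nu}{\epsilon}\Big)^{1/r}\bigg)\tag{10}$$
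rounds. For $\nu=0$, the same holds with $J=1$ and any $\sigma\le L$.

*Proof.* Since $1/J\le\sqrt{u_a}$ and $\nu\le r$, both cases of (7) give $e_a\le2q_aL\delta^\nu u_a^r$. For $\nu=0$ this also holds with $J=1$ and $\sigma\le L$, because $\sigma_a\le q_a\sigma$.

Hence $\sum_ae_a\le2L\delta^\nu(\tau_{[r]}/M)^r$. The first condition in (8) holds for the least power of two $M\ge\tau_{[r]}(200L\delta^\nu/\epsilon)^{1/r}$. Apply this with $(\delta/6,\epsilon/30)$ in place of $(\delta,\epsilon)$. ∎

For example, let $1\%$ of the data have gap $10^4$ and the rest have gap $1$. Before rounding, $\tau_{[1/2]}\approx4$, $\tau_{[1]}\approx101$ and $\tau_{[2]}\approx1000$, whereas $\tau_{\max}=10^4$.

### B. Complexity Analysis

A participation costs at most $H$ gradients and an upload of $J$ vectors, and a client stores $O(J)$ vectors. In Corollary 1 and in the Lipschitz case, the upload is one model-sized vector, as in [1].

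We next bound the number of rounds from below. Call a coordinate *public* if it was nonzero in a gradient computed in an earlier round. A possibly randomized protocol started at $0$ is *zero-respecting* if it obeys two rules:

- A scheduled client queries only points supported on public coordinates and on coordinates revealed by its own gradients in the current round.
- The output is supported on public coordinates.

The number of local queries and the message size are unrestricted. With exact gradients, Algorithm 1, FedSUM and the method of [1] all belong to this class.

For a common modulus $\omega$, put
$$\psi(u)=\sqrt u\,\omega(\delta u^{3/2})\quad(u\le1),\qquad\psi(u)=\omega(\delta u)\quad(u>1).$$

***Theorem 2:*** There is an absolute constant $c>0$ with the following property. Suppose $\max_ip_i\le1/2$. Fix $M>0$ and one of the gap bounds $\tau$, and put
$$q=\sum_{i:\tau_i\ge\tau}p_i,\qquad u=\frac\tau M,\qquad\delta'=\delta\max\{1,u\},\qquad R_0=\frac{\Delta}{\delta'\epsilon}.$$
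Assume $R_0\ge33$ and
$$\epsilon\le cq\,\psi(u),\qquad\epsilon\sqrt{R_0}\le cq\,\omega\big(\delta'\sqrt{R_0}\big).\tag{11}$$
Then there are losses satisfying Assumptions 1–3 with $\omega_i=\omega$ and $\sigma=0$, and a schedule with gap bounds $(\tau_i)$, on which no zero-respecting protocol outputs a $(\delta,\epsilon)$-stationary point in fewer than $M\Delta/(264\delta\epsilon)$ rounds.

*Proof.* See Appendix B.

For $\sigma=0$ and $J\ge\sqrt M$, Theorem 1 attains this order of rounds once $\epsilon\gtrsim\sum_aq_a\psi(u_a)$. Subject to its conditions on $R_0$, Theorem 2 shows that this order is necessary when $\epsilon\lesssim\max_aq_a\psi(u_a)$. The two thresholds differ by a factor $O(A)$.

For $\omega(z)=Lz^\nu$, choose $\tau$ to maximize $q\tau^r$, so that $q\tau^r\ge\tau_{[r]}^r/A$. Take $M=\tau(cqL\delta^\nu/\epsilon)^{1/r}$. For all sufficiently small $\epsilon$, we have $u\le1$, $R_0\ge33$ and (11). Thus (10) is optimal up to a factor $O(A^{1/r})$, which is constant when the number of classes is bounded.

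Similarly, the choice $\nu=1$, $M=\tau$, $\delta=\epsilon/(cqL)$ shows that the first term of Corollary 1(b) is optimal up to $O(A)$.

## VI. Conclusion

We have replaced (1) by a floor-free guarantee that ranges from smooth to merely Lipschitz losses, for a modified learning rule under the same scheduler. For Hölder gradients, the cost of partial participation is a power mean of the gaps whose order is set by the Hölder exponent.

Some questions remain open. The upper and lower bounds differ by a power of the number of gap classes. The lower bound concerns zero-respecting protocols and worst-case schedules, and it does not address gradient noise. The algorithm needs the gap bounds in advance. For $\nu>0$, attaining (10) uses $\lceil\sqrt M\rceil$ vectors per upload, and we do not know whether one vector suffices.

## Appendix A: Proof of Theorem 1

Let $N=M(\lceil T/M\rceil+1)$, so that $T+M\le N\le3T$. Run the recursion until time $N$ and set $v=0$ outside $[0,N)$. Concavity gives
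$$\omega_a(z')\le\omega_a(z)(1+z'/z)\qquad(z>0,\ z'\ge0).\tag{12}$$
Gradients therefore grow at most linearly, and by induction all vectors below have finite second moments. Define $x\ge0$ by
$$\frac1N\int_0^N\mathbb E\|v\|^2=\Big(\frac{x\delta}{M}\Big)^2.$$

In Steps 1–3 we fix a class and drop its index. We write $\Phi=\sum_{i\in\mathcal C}p_iF_i$ and $g(t)=\nabla\Phi(w(t))$.

**Step 1: Prediction error of a fast class.** Let $n=N/\tau$ and $b=e/\sqrt u$. Let $\hat g$ and $c_k$ be the $p_i$-weighted sums of the predictions and corrections of the class. For a random sequence $X$, put $|X|^2=\frac1n\sum_k\mathbb E\|X_k\|^2$. Define
$$m_k^2=\frac1\tau\int_{I_k}\|g-\hat g\|^2\qquad(0\le k<n),$$
$$o_k^2=\tau\int_{I_k}\Big\|v-\frac{d_{k-1}}\tau\Big\|^2=\tau\int_{I_k}\Big\|v-\frac{d_k}\tau\Big\|^2+\|d_k-d_{k-1}\|^2.\tag{13}$$
The sequence $o_k$ vanishes outside $0\le k\le n$. Define $y$ by $|o|=y\,\delta u^{3/2}$.

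For $t\in I_k$, the difference between $w(t)$ and $W_{k-1}+(t/\tau-k+1)d_{k-2}$ is $\int_{(k-1)\tau}^t(v-d_{k-2}/\tau)$. By (13), its norm is at most $o_k+2o_{k-1}$. Hence $w(t)$ is within
$$o_k+2o_{k-1}+\|d_{k-2}\|/J$$
of the point used in (4). Since $|d|\le x\delta u$, this sequence has norm at most $(3y+x)(\delta u^{3/2}+\delta u/J)$. Now (12) and Minkowski's inequality give $|m|\le b(1+x+3y)$.

Let $\mathcal G_k$ be generated by the seeds of all uploads, of all classes, that enter (6) before time $(k+2)\tau$. It determines $d_{k+1}$, both $g$ and $\hat g$ on $I_k$, and all $c_l$ with $l<k$. The seeds of $c_k$ are independent of $\mathcal G_k$. Therefore
$$\xi_k=c_k-\frac1\tau\int_{I_k}(g-\hat g),\qquad0\le k<n,$$
satisfies $\mathbb E[\xi_k\mid\mathcal G_k]=0$ and $\mathbb E\|\xi_k\|^2\le\mathbb E\|c_k\|^2\le\mathbb Em_k^2+\sigma_a^2$. Consequently
$$|m|,\ |c|,\ |\xi|\le b(2+x+3y).\tag{14}$$

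**Step 2: Loss change of a fast class.** We have $\Phi(w(N))-\Phi(w(0))=\int_0^N\langle g,v\rangle$. By (5),
$$\int_0^N\langle g-f,v\rangle=\sum_{k=0}^{n-1}\bigg[\int_{I_k}\Big\langle g-\hat g,\ v-\frac{d_{k+2}}\tau\Big\rangle-\langle\xi_k,d_{k+2}\rangle\bigg].$$
By (13), the integral over $I_k$ is at most $m_k(o_k+o_{k+1}+o_{k+2})$. Since $\mathbb E\langle\xi_k,d_{k+1}\rangle=0$, the second term contributes at most $\mathbb E[\|\xi_k\|o_{k+2}]$ in expectation. Using Cauchy–Schwarz, (14) and the identity $nb\,\delta u^{3/2}=eN\delta/M$, we get
$$\mathbb E\int_0^N\langle g-f,v\rangle\le\frac{N\delta}{M}\,e\cdot4(2+x+3y)y.$$

Because $d_{-1}=d_n=0$, the damping term satisfies
$$\int_0^N\langle\tau v-d(t),v\rangle=\sum_k\tau\int_{I_k}\Big\|v-\frac{d_k}\tau\Big\|^2+\frac12\sum_{k=0}^n\|d_k-d_{k-1}\|^2\ge\frac12\sum_ko_k^2.$$
After multiplication by $\Lambda$, its expectation is at least $17ey^2N\delta/M$. Since $4(2+x+3y)y-17y^2\le(2+x)^2-y^2$, we conclude that
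$$\mathbb E\big[\Phi(w(N))-\Phi(w(0))\big]\le\mathbb E\int_0^N\big\langle f+\Lambda(\tau v-d(t)),v\big\rangle+\frac{N\delta}{M}\,e\big[(2+x)^2-y^2\big].\tag{15}$$

**Step 3: A slow class.** The point at which $f(t)$ was evaluated is within $\int_{t-2\tau}^t\|v\|$ of $w(t)$. This distance has root mean square at most $2x\delta u$ over $[0,N)$. By (12),
$$\Big(\frac1N\int_0^N\mathbb E\|g-f\|^2\Big)^{1/2}\le e(1+2x).\tag{16}$$
Thus (15) holds with $\Lambda=0$ and with the last bracket replaced by $(1+2x)x\le2(2+x)^2$. We put $y=0$ for slow classes.

**Step 4: Speed of the global model.** Sum over the classes. By (6), the integrals on the right of (15) add up to $-\mu\,\mathbb E\int_0^N\|v\|^2=-\epsilon x^2N\delta/M$. The left sides add up to at least $-\Delta$. Using (8) and $(2+x)^2\le8+2x^2$, we obtain
$$\epsilon x^2+\sum_ae_ay_a^2\le\epsilon+\frac{\epsilon}{50}(8+2x^2).$$
It follows that $x\le1.1$ and $\sum_ae_ay_a^2\le1.16\epsilon$. Cauchy–Schwarz and (8) then give
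$$\sum_ae_ay_a\le0.11\epsilon.\tag{17}$$

Write $|X|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|X(t)\|^2$. As $N\le3T$, we have $|\delta(\cdot)|_T\le\sqrt3\,x\delta\le2\delta$. This is the second claim in (9).

**Step 5: The averaged gradient.** Summing (6) over a window gives
$$\bar g(t)=\frac1M\int_t^{t+M}\Big[-\mu v+\sum_a(g_a-f_a)-\sum_a\Lambda_a(\tau_av-d_a)\Big].$$
We bound the three parts in $|\cdot|_T$. The first is at most $\sqrt3\,\epsilon x$.

For a fast class and $t\in I_k$, (5) gives
$$\int_0^t(g-f)=-\tau\sum_{l<k}\xi_l+\tau c_{k-1}+\big((k+1)\tau-t\big)c_{k-2}+\int_{k\tau}^t(g-\hat g).$$
Take the difference between times $t+M$ and $t$, and divide by $M$. The $1/u$ martingale differences that remain are orthogonal and contribute at most $\sqrt{3u}\,|\xi|$. The other terms contribute at most $2\sqrt3\,u(2|c|+|m|)$. By (14) and $u\le1$, the total is at most $13e(2+x+3y)$. By (16), the same bound holds for a slow class.

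For the damping part of a fast class, define
$$Q(t)=\tau(w(t)-W_k)+\big((k+1)\tau-t\big)d_{k-1}\qquad(t\in I_k).$$
This function is continuous, has derivative $\tau v-d(t)$ almost everywhere, and satisfies $\|Q(t)\|\le\tau\int_{t-2\tau}^t\|v\|$. Hence
$$\frac\Lambda M\,|Q(\cdot+M)-Q(\cdot)|_T\le4\sqrt3\,\Lambda u^2x\delta\le236ex.$$

Adding these bounds and using (8) and (17),
$$|\bar g|_T\le\sqrt3\,\epsilon x+\frac{\epsilon}{100}(26+249x)+39\cdot0.11\epsilon\le10\epsilon.$$
This proves (9). By Markov's inequality, each of the events $\delta(t)>6\delta$ and $\|\bar g(t)\|>30\epsilon$ has probability at most $1/9$ for uniform $t$. ∎

## Appendix B: Proof of Theorem 2

Below, $C$ denotes absolute constants. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Put $\alpha(z)=1-\chi(z-1)$.

Let $\varphi$ be the odd function with $\varphi'(z)=\exp(-\int_0^{|z|}\alpha)$. Then $\varphi(z)=z$ on $[-1,1]$, $|\varphi|\le3$, and $|\varphi''|\le\varphi'\le1$.

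**Step 1: Hiding one coordinate behind $K$ others.** Let $K$ be odd, $\gamma=1/(30K)$ and $\theta=\gamma/(2\sqrt K)$. For $x\in\mathbb R^{K+1}$ define
$$\ell_{K+1}=x_{K+1},\qquad\ell_j=\ell_{j+1}+\gamma\,\varphi\Big(\frac{\sqrt Kx_j-\ell_{j+1}}\gamma\Big),\qquad\ell=\ell_1.$$
Let $\mathbf n=(K^{-1/2},\dots,K^{-1/2},1)$, which has norm $\sqrt2$. Backward induction on $j$ gives three properties.

1. $\ell(x+t\mathbf n)=\ell(x)+t$, and $|\ell(x)-x_{K+1}|\le3K\gamma=1/10$.
2. If $\|x_{\ge j}\|\le\theta$, then $\ell(x)=\ell(x_{\le j},0)$. Indeed, for $j\le l\le K$ the argument of $\varphi$ lies in $[-1,1]$, so $\ell_l=\sqrt Kx_l$.
3. $\|\nabla\ell\|\le\sqrt K$ and $\|\nabla^2\ell\|\le4K/\gamma=120K^2$. Indeed, $\nabla\ell_j$ is a convex combination of $\nabla\ell_{j+1}$ and a vector of norm $\sqrt K$, and $\|\nabla^2\ell_j\|\le(1-\varphi')\|\nabla^2\ell_{j+1}\|+\varphi'\cdot4K/\gamma$.

**Step 2: Splitting between two groups.** For $1\le j\le K+1$, put
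$$h_j(x)=\chi\big(2\|x_{\ge j}\|/\theta\big)\big[\ell(x)-\ell(x_{<j},0)\big],\qquad\ell^\pm=\ell\pm\sum_j(-1)^jh_j.$$
On the support of $h_j$ we have $\|x_{\ge j}\|\le\theta/2$. If $j\ge2$, property 2 also forces $\|x_{\ge j-1}\|\ge\theta$ there. The supports are therefore disjoint.

On the support of $h_j$, the bracket is at most $\sqrt K\theta/2$ in absolute value. Since $\sqrt K/\theta=60K^2$, the product rule gives
$$|\ell^\pm-x_{K+1}|\le1,\qquad\|\nabla\ell^\pm\|\le C\sqrt K,\qquad\|\nabla^2\ell^\pm\|\le CK^2.\tag{18}$$

Suppose $x_{\ge j}=0$. Near $x$, the function $\ell$ does not depend on the coordinates after $j$, all $h_l$ with $l>j$ vanish, and $h_j$ equals its bracket. For $l<j$, property 2 shows that $h_l$ depends on $x_{\ge j}$ only through its cutoff. The partial derivatives of that cutoff in zero coordinates vanish. Hence at $x$,
$$\partial_l\ell^\pm=0\ \ (l>j),\qquad\partial_j\ell^+=0\ \ (j\text{ odd}),\qquad\partial_j\ell^-=0\ \ (j\text{ even}).\tag{19}$$

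**Step 3: Chaining $R$ blocks.** Let $x=(x^1,\dots,x^R)$ with $x^b\in\mathbb R^{K+1}$. Write $s_b$ for the last coordinate of $x^b$, and set $s_0=3$. Put
$$\kappa(z)=\int_z^\infty\chi(y+2)\,dy,\qquad\zeta(z)=\int_{-\infty}^z\chi(|y|-4)\,dy.$$
Then $\kappa\ge0$, $\kappa=0$ on $[-1,\infty)$, $0\le\zeta\le10$, and $\kappa'-\zeta'\le-1$ on $(-\infty,4]$. Define
$$P^\pm(x)=\sum_{b=1}^R\Big\{\kappa(s_b)-\alpha(s_{b-1})\Big[\zeta(s_b)+\chi(\|s_{\ge b}\|)\big(\ell^\pm(x^b)-s_b\big)\Big]\Big\}.$$
The average $P=(P^++P^-)/2$ is the same expression with $\ell$ in place of $\ell^\pm$.

The factors $\alpha(s_{b-1})\chi(\|s_{\ge b}\|)$ have disjoint supports, because the $b$-th requires $s_{b-1}\ge5/4$ and $\|s_{\ge b}\|\le1$. We need four facts.

*Initial gap.* We have $P(0)\le0$ and $P\ge-11R$.

*Regularity.* The terms without $\ell^\pm$ have a gradient with bounded entries and a tridiagonal Hessian with bounded entries. The other terms are controlled by (18) and the disjoint supports. For $z=\|x-x'\|$, this gives
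$$\|\nabla P^\pm(x)-\nabla P^\pm(x')\|\le C\min\{z,\sqrt R\}+C\min\{K^2z,\sqrt K\}.\tag{20}$$

*Nonstationarity.* Suppose $s_R=0$, and let $b$ be the first index with $s_b<3$. On the unit ball around $x$ we have $s_{b-1}\ge2$ and $s_b<4$. Differentiate $P$ there along $\mathbf n$ in block $b$.

The terms without $\ell$ contribute at most $\kappa'(s_b)-\zeta'(s_b)\le-1$. Every difference $\ell(x^{b'})-s_{b'}$ is constant in this direction and at most $1/10$ in absolute value. At most one of their factors has a nonzero derivative, and that derivative is at most $4$ in absolute value.

The directional derivative is thus at most $-0.6$ throughout the ball, so
$$\|\nabla P(x)\|_1\ge0.6/\sqrt2>1/3,\tag{21}$$
where the subscript is the radius in Definition 2.

*Order of discovery.* Suppose $x$ vanishes from coordinate $j$ of block $b$ onward. Near $x$, the later summands vanish and summand $b$ equals $-\alpha(s_{b-1})[\zeta(0)+\ell^\pm(x^b)]$. Earlier summands involve these zero coordinates only through cutoffs, whose partial derivatives in them vanish.

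Since $K+1$ is even, (19) therefore holds for $P^\pm$, with the coordinates numbered $1,\dots,R(K+1)$.

**Step 4: Scaling and counting rounds.** Among the clients with $\tau_i\ge\tau$, choose a set $\mathcal S$ of weight $p\in[q/4,1/2]$. If $q\le1/2$, take all of them. Otherwise take one of weight at least $1/4$ if it exists. If none exists, add clients until the weight first reaches $1/4$.

Let $R=\lfloor R_0/33\rfloor$, and let $K$ be the largest odd integer not exceeding $\max\{1,1/u\}$. Define
$$F_i(w)=\frac{3\epsilon\delta'}{2p}P^+(w/\delta')\quad(i\in\mathcal S),\qquad F_i(w)=\frac{3\epsilon\delta'}{2(1-p)}P^-(w/\delta')\quad(i\notin\mathcal S).$$
Then $F(w)=3\epsilon\delta'P(w/\delta')$, and its initial gap is at most $33\epsilon\delta'R\le\Delta$.

Concavity gives $\omega(\delta'z)\ge\min\{z/z_0,1\}\,\omega(\delta'z_0)$ for every $z_0>0$. Apply this with $z_0=\sqrt{R_0}$ and with $z_0=K^{-3/2}$, noting that $K^{-1/2}\omega(\delta'K^{-3/2})\ge\psi(u)$. By (11),
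$$\frac\epsilon q\min\{z,\sqrt R\}\le c\,\omega(\delta'z),\qquad\frac\epsilon q\min\{K^2z,\sqrt K\}\le c\,\omega(\delta'z).$$
For small enough $c$, (20) now gives Assumption 1.

Schedule $\mathcal S$ in every $\tau$-th round and all other clients in every round. By the order of discovery, the largest public index grows by at most one per round. It passes from an odd to an even value only when $\mathcal S$ is scheduled.

By (21) and $\delta\le\delta'$, a $(\delta,\epsilon)$-stationary output needs the last coordinate to be public. Since $R\ge R_0/66$ and $K+1\ge\max\{1,1/u\}/2$, this takes at least
$$\frac{\tau R(K+1)}2\ge\frac{\tau R_0\max\{1,1/u\}}{264}=\frac{M\Delta}{264\,\delta\epsilon}$$
rounds. ∎

## Appendix C: Proof of Proposition 1

(a) The objective of any set that omits client $i$ exceeds that of the full set by at least $Z_i(t)-Vd_{\max}$. So client $i$ is scheduled whenever $Z_i(t)>Vd_{\max}$. After $\lfloor Vd_{\max}/\beta_i\rfloor+1$ consecutive absences its queue exceeds this level, and it is scheduled in the next round.

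(b) Stop the algorithm's clock whenever a frame is about to end before its client has uploaded. The iterates are unchanged.

Let $X$ be the number of real rounds from the start of a frame until client $i$ is scheduled. This frame causes at most $(X-\tau_i)_+$ paused rounds, and
$$\mathbb E(X-\tau_i)_+\le\frac{(1-\beta_i)^{\tau_i}}{\beta_i}\le\frac{\tau_i}{eU}.$$
In $T'$ rounds of the algorithm's clock, at most $T'/\tau_i$ frames of client $i$ end. Summing over frames and clients gives at most $T'/e$ paused rounds in expectation. ∎
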